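# Equilibrium Computation in Singleton Multidimensional Congestion Games: Hardness for Two Classes and for Identical Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-dimensional congestion games ($k$-DCGs) in which each player picks a single resource and costs are nondecreasing. These games always have a pure-strategy Nash equilibrium (PSNE). We show that computing one is PLS-complete in three settings whose one-dimensional counterparts are easy.

- There are two identical links, two dimensions, and one fixed cost function.
- There are two classes of unweighted players, and each player has two available links.
- All links are identical and available to everyone, the cost is the maximum norm of the load, $k=8$, and demands are polynomially bounded.

The third setting is the selfish vector scheduling game, which therefore has no pseudopolynomial equilibrium algorithm in fixed dimension unless PLS = FP. The first and third results also rule out, under the same assumption, a published polynomial-time claim for proportional costs. We extend the hardness to approximate PSNE and identify neighboring cases that are tractable.

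## 1 INTRODUCTION

In a congestion game, players choose resources and pay according to the load on them. When a strategy may contain several resources, computing a PSNE is PLS-complete [Fabrikant et al., 2004], even approximately [Skopalik and Vöcking, 2008, Scheder and Tantow, 2025]. The usual tractable case is the *singleton* game, where each player picks one resource, or link.

Work on singleton games treats three kinds of demands. For unweighted players, every improvement path has polynomial length [Ieong et al., 2005]. For scalar weights, a greedy algorithm finds a PSNE when all links are available to everyone [Fotakis et al., 2002]. Identical links remain tractable when availability is restricted [Gairing et al., 2004]. The PLS-completeness of local search for scheduling due to Dumrauf et al. [2009] concerns moves of many jobs at once.

For vector demands [Klimm and Schütz, 2022], nondecreasing costs still guarantee a PSNE [Takazawa, 2019]. Identical links with the maximum norm give the vector scheduling game, whose equilibria and inefficiency were studied by Ye and Chen [2013] and Epstein and Kleiman [2014]. Irfan, Chan, and Soundy [2024] take up computation. They give algorithms for unit demands and player types that are exponential in the number of resources. They also extend the greedy algorithm to totally ordered demand vectors (their Theorem 15). This suggests the following question: *Do singleton games stay easy once two demand vectors can be incomparable?*

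Their Theorem 17 asserts that the answer is yes when the links have proportional costs, with players inserted greedily in decreasing order of the cost of their own demand. That algorithm fails on two identical links with the maximum norm and demands $(5,0),(0,4),(3,3)$. It puts the last two players together at cost 7, although the second could pay 5 on the other link. We show that no efficient algorithm can replace it unless PLS = FP.

**Our Contributions**

Table 1 summarizes the results. We know of no earlier PLS-hardness result for singleton congestion games with explicitly given nondecreasing costs that are common to all users of a link.

Table 1: Computing a PSNE in singleton $k$-DCGs with nondecreasing costs.

| Links | Demands | Cost | Complexity |
|---|---|---|---|
| Unrestricted | Totally ordered | Any | Polynomial [Irfan et al., 2024] |
| Two, identical, unrestricted | $k=2$ | One fixed function | **PLS-complete** (Theorem 3) |
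| Restricted | Unit, one class | Any | Polynomial [Ieong et al., 2005] |
| Restricted | Unit, two classes | Tables | **PLS-complete** (Theorem 5) |
| Identical, unrestricted | $k=8$, polynomially bounded | Maximum norm | **PLS-complete** (Theorem 6) |
| Unrestricted | $O(1)$ types | Any | Polynomial (Theorem 8) |
| $O(1)$ many | Polynomially bounded | Maximum norm | Polynomial (Theorem 8) |

Several ingredients come from earlier work. Local search on nearly balanced bipartitions underlies hardness results for fair division [Plaut and Roughgarden, 2020, Goldberg et al., 2023] and clustering [Manthey et al., 2023], and Theorem 3 uses the same structure. Feeding a circuit's output back to its input goes back to Krentel [1989]. Locking a circuit appears in Skopalik and Vöcking [2008], and a lexicographic counter bounded by a circuit's value appears in Scheder and Tantow [2025]. Representing logic by edge orientations follows Hearn and Demaine [2005], and complementary coordinates are standard in vector packing [Woeginger, 1997].

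In the earlier circuit reductions, one move can check many constraints. A singleton player sees only the link it leaves and the link it enters. Our main technical contribution is a way to lock and rewrite a circuit under this limitation.

## 2 PRELIMINARIES

A *singleton $k$-DCG* has $n$ players and $m$ links. Player $i$ has a demand $\mathbf d_i\in\mathbb Z_{\ge0}^k$ and picks one of its available links. Everyone on link $r$ pays $c_r(\mathbf x_r)$, where $\mathbf x_r$ is the total demand on $r$. Each $c_r$ is coordinatewise nondecreasing, takes nonnegative integer values, and can be evaluated in polynomial time. The links are *unrestricted* if each is available to every player, and *identical* if they share one cost function.

**Definition 1.** *A profile is an $(\alpha,\beta)$-PSNE if no player paying $C$ can move to a link where it would pay $C'$ with $C>\alpha C'+\beta$. A PSNE is a $(1,0)$-PSNE.*

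PLS is the class of polynomial local search problems [Johnson et al., 1988]. Membership follows from the standard lexicographic argument [Fotakis et al., 2002, Takazawa, 2019].

**Lemma 2.** *Every improving move lexicographically decreases the list of player costs, sorted from largest to smallest. Hence a PSNE exists, and finding one is in PLS.*

*Proof.* Suppose the mover paid $C$. Everyone on its new link now pays less than $C$, and nobody else's cost rises. So the number of players paying at least $C$ falls, and the corresponding number for any larger threshold does not rise. □

It remains to construct games in which *every* PSNE reveals a solution of a PLS-complete problem.

## 3 TWO IDENTICAL LINKS: A MAX-CUT APPROACH

Let $c(0,0)=0$, and otherwise let
$$c(x_1,x_2)=(x_1+x_2)^2+\big(x_1^2 \bmod (x_1+x_2)\big).\tag{1}$$
A larger value of $x_1+x_2$ always gives a larger cost, so $c$ is strictly increasing in each coordinate.

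**Theorem 3.** *Computing a PSNE of a 2-DCG on two identical unrestricted links with cost (1) is PLS-complete.*

*Proof Sketch.* An odd number of demands with equal coordinate sums forces a nearly balanced partition. The remainder in (1) then evaluates a prescribed quadratic function of the larger side, and we choose this function to encode Max-Cut. The complete proof is in Appendix C. □

This reduction needs large demands, since a pseudopolynomial algorithm exists for constant $k$ and $m$ [Irfan et al., 2024, Theorem 5]. We turn to small demands next.

## 4 SMALL DEMANDS: A COUNTER APPROACH

Read strings in $\{0,1\}^q$ as integers, with the most significant bit first. The PLS-complete problem ITER [Morioka, 2001, Fearnley et al., 2023] gives a circuit $f:\{0,1\}^q\to\{0,1\}^q$ with $f(0)>0$. It asks for an $x$ with $f(x)<x$, or with $x<f(x)=f(f(x))$. Put
$$V=\{x:f(x)>x\}.$$
It suffices to find $x\in V$ with $f(x)\notin V$, since then $x$ or $f(x)$ is a solution.

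We build an *edge game*. Its resources are the vertices of a multigraph, and its players are the edges. Each player picks one of its two ends. The cost of a resource is a nondecreasing function of the nonempty set of players on it. Negative costs are allowed, since adding a constant to all costs preserves the PSNE.

**Gates and Wires**

A *gate* $g$ is a resource with a level $\lambda_g>0$ and a threshold. Its players are divided into inputs and outputs. It is *on* if the number of inputs on it reaches the threshold. It costs $\lambda_g$ when on and $-\lambda_g$ when off.

The outputs of $g$ are called *wires*. The other end of a wire is its *destination*. This is either a gate of lower level, of which the wire is an input, or a non-gate resource where the wire always pays a positive cost. The following holds in every PSNE.

> **(W)** If $g$ is off, the wire is on $g$. If $g$ is on, the wire is at its destination unless it would pay at least $\lambda_g$ there.

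In particular, a wire between gates is at its destination exactly when its source is on. Gates of degree at most three therefore compute AND, OR, copies, and constants. By carrying each bit together with its complement, they evaluate any Boolean circuit. A wire is *driven by* a condition if its source is on exactly when that condition holds.

**Registers**

We reserve polynomially long bands of integers, and individual integers $L_j,L'_j$, in the order
$$\mathrm{Hard}_1>L_1>L'_1>\mathrm{Copy}_1>\dots>\mathrm{Hard}_q>L_q>L'_q>\mathrm{Copy}_q>\mathrm{Mid}>\mathrm{Low}>0 .$$

For each $j\in[q]$ there is a gadget called *register $j$*. It has a resource called the *seat*, whose players include a *leader* and a *reporter*.

- The leader's other end is a gate of threshold 1 and level $L_j$, of which it is the only input. Write $y_j=1$ if the leader is on the seat, and $y_j=0$ otherwise.
- The seat's cost lies in Low if $y_j=0$. It equals $L'_j$ or lies in $\mathrm{Hard}_j$ if $y_j=1$.
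- The reporter's other end is a gate of threshold 1 at the top of $\mathrm{Copy}_j$, of which it is the only input.

In a PSNE, the reporter's gate is on exactly when $y_j=1$, and the leader's gate is on exactly when $y_j=0$. We copy both signals within $\mathrm{Copy}_j$.

The register also has *readout gates* $o_{j,i,b}$, for $i\in[q]$ and $b\in\{0,1\}$, at the top of Mid. We require the following in every PSNE.

> **(R1)** If $y_j=0$, all readout gates of register $j$ are off. If $y_j=1$, there is an $x^j\in V$ with $x^j_j=1$ and $x^j_i\ge y_i$ for all $i<j$, such that $o_{j,i,b}$ is on exactly when $x^j_i=b$.

Let $x^*=x^j$ for the largest $j$ with $y_j=1$, and let $x^*=0$ if $y=0$. Each condition $x^*_i=b$ is a monotone function of the readout gates and the signals $\neg y_j$, with a small circuit. Gates in Mid can therefore compute the *candidate* $t=f(x^*)$ and its bitwise complement. The registers may use $t$ through further gates, lower in Mid. Our second requirement on every PSNE is the following.

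> **(R2)** If $t\in V$, $t_j=1$, and $t_i=y_i$ for all $i<j$, then $y_j=1$.

Both of our constructions establish (R1) without any assumption on the gates that compute $t$.

**Lemma 4.** *If the registers satisfy (R1) and (R2), then every PSNE has $x^*\in V$ and $f(x^*)\notin V$.*

*Proof.* By (R1) and $0\in V$, we have $x^*\in V$ and $x^*\ge y$ bit by bit. Hence $t>x^*\ge y$ as integers. At the first position $j$ where $t$ and $y$ differ, $t_j=1$ and $y_j=0$. By (R2), $t\notin V$. □

### VARIANT: TWO CLASSES WITH UNIT DEMANDS

**Theorem 5.** *Computing a PSNE of a singleton 2-DCG is PLS-complete even if every demand is $(1,0)$ or $(0,1)$, every player has two available links, and every cost function takes at most three values, all polynomially bounded.*

*Proof Sketch.* A register stores an independent set that certifies membership in $V$. A vertex carrying two players of each class is very expensive, which protects the certificate. A single player of the opposite class causes only a small cost. That cost is enough to move the other players to a new certificate when the leader is away. The complete proof is in Appendix D. □

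### VARIANT: IDENTICAL LINKS WITH MAXIMUM-NORM COST

**Theorem 6.** *For every fixed $k\ge8$, computing a PSNE on identical unrestricted links with cost $\|\mathbf x\|_\infty$ is PLS-complete, even if all demands are polynomially bounded.*

*Proof Sketch.* We build registers whose graph is bipartite and has degree at most four. Its edges can be colored with four colors. Two coordinates per color both confine each player to its two resources and reproduce their costs. The complete proof is in Appendix D. □

### APPROXIMATE PSNE

**Corollary 7.** *Let $\alpha(n)\ge1$ and $\beta(n)\ge0$ be rationals computable in time polynomial in $n$. Computing an $(\alpha,\beta)$-PSNE is PLS-complete for singleton games with two classes of unit demands. It is also PLS-complete for identical unrestricted links with $k=8$, polynomially bounded demands, and a nondecreasing cost.*

*Proof.* In the games of Theorems 5 and 6, replace each cost $c$ by $Q^c$, where $Q=\lceil\alpha+\beta\rceil+1$. These numbers have polynomially many bits. For integers $c>c'\ge0$ we have $Q^c>\alpha Q^{c'}+\beta$. So every $(\alpha,\beta)$-PSNE of the new game is a PSNE of the old one. □

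In particular, the $n$-approximate PSNE guaranteed by Theorem 14 of Irfan et al. [2024] is PLS-hard to find even for singleton strategies.

## 5 STRUCTURED COSTS AND DEMANDS

The next result shows that Theorem 5 needs restricted links, and that Theorem 6 needs many links and many distinct demands.

**Theorem 8.** *A PSNE can be computed in polynomial time (a) on unrestricted links with a constant number $\tau$ of distinct demands, and (b) on a constant number of links with maximum-norm cost and polynomially bounded demands.*

*Proof.* (a) View $c_r$ as a function of the vector $\nu$ of player counts by type. For each type $a$, guess a threshold $\theta_a$ among the at most $m(n+1)^\tau$ cost values. Call $\nu$ admissible for $r$ if $c_r(\nu+\mathbf e_a)\ge\theta_a$ for all $a$, and $c_r(\nu)\le\theta_a$ whenever $\nu_a>0$.

A profile that is admissible on every link is a PSNE. Conversely, a PSNE is admissible when $\theta_a$ is the largest cost paid by type $a$. For each guess, dynamic programming over the links finds admissible vectors with the correct sum, if they exist.

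(b) The list in Lemma 2 is determined by the cost and the number of players on each link. It has polynomially many possible values, so every improvement path has polynomial length. □

## 6 CONCLUSION

Singleton strategies guarantee a PSNE under nondecreasing multidimensional costs, but they do not make it easy to find. Hardness begins at two classes for unit demands, and at two dimensions for identical links with a general cost. For the maximum norm on identical unrestricted links, we have proved hardness from dimension eight onward. Dimensions two through seven remain open, as does the Euclidean norm.

# Supplementary Material

Appendices C and D contain the complete proofs for Sections 3 and 4. In each case, membership in PLS is Lemma 2.

## C TWO IDENTICAL LINKS: A MAX-CUT APPROACH

*Proof of Theorem 3.* Given integer weights $w_{uv}\ge0$ on $q$ vertices, let $F(\sigma)=\sum_{u<v}w_{uv}\sigma_u\sigma_v$. Finding $\sigma\in\{\pm1\}^q$ at which no single sign change decreases $F$ is PLS-complete [Schäffer and Yannakakis, 1991]. Note that $F$ is multilinear and $F(-\sigma)=F(\sigma)$.

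**A function on the larger side.** Take $n=2q+1$ players: a pair $v^+,v^-$ for each vertex, and one extra player $*$. For a set $T$ of $q+1$ players, let $z(T)$ count the pairs disjoint from $T$. Put
$$\sigma_v(T)=\mathbb 1[v^+\in T]-\mathbb 1[v^-\in T],\qquad \varphi(T)=2F(\sigma(T))+2z(T)+\mathbb 1[*\notin T].$$
For $i\in T$, let $T_i$ consist of $i$ and the complement of $T$. We claim that if $\varphi(T)\le\varphi(T_i)$ for all $i\in T$, then $\sigma(T)$ is a local optimum of $F$.

The number of pairs contained in $T$ is $p=z(T)+\mathbb 1[*\notin T]$. Suppose $T$ contains the pair of $v$. The vectors $\sigma(T_{v^\pm})$ are $-\sigma(T)$ with the $v$th entry changed from 0 to $\pm1$. Their $F$-values average to $F(\sigma(T))$, so some $i\in\{v^+,v^-\}$ has $F(\sigma(T_i))\le F(\sigma(T))$. Also $z(T_i)=p-1$.

- If $*\notin T$, then $z$ is unchanged and the last term of $\varphi$ falls by 1.
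- If $*\in T$, then $2z$ falls by 2 and the last term rises by 1.

Either way $\varphi(T_i)<\varphi(T)$, a contradiction. Hence $p=0$, which gives $*\in T$ and $\sigma(T)\in\{\pm1\}^q$.

Now suppose that changing the sign of $v$ decreases $F$. The decrease is even, so it is at least 2. Let $i$ be the member of $v$'s pair in $T$. Then $z(T_i)=0$, and $\sigma(T_i)$ is $-\sigma(T)$ with the $v$th entry set to 0. So $F(\sigma(T_i))\le F(\sigma(T))-1$ and $\varphi(T_i)\le\varphi(T)-1$. This contradiction proves the claim.

**Encoding $\varphi$ in the cost.** Number the players $1,\dots,n$. Since $\varphi$ is quadratic in the membership indicators, it equals $\sum_{i,h\in T}g_{ih}$ up to an additive constant, for some integers $g_{ih}$. As $|T|$ is fixed, we may add a constant to all $g_{ih}$ to make them nonnegative. Set
$$G=n+\sum_{i,h}g_{ih},\qquad B=(q+1)G^2,\qquad D=2n+1,\qquad M=\frac{B^{D+1}}{q+1},$$
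$$P_i(X)=X^i+\sum_{h=1}^n g_{ih}X^{D-h},\qquad \mathbf d_i=\big(P_i(B),\,M-P_i(B)\big).$$
The demands are positive integers because $P_i(B)<B^D\le M$.

Every coefficient of $\big(\sum_{i\in T}P_i\big)^2$ is at most $G^2<B$, so evaluating at $B$ produces no carries. Two exponents from $\{1,\dots,n\}$ sum to less than $D$, and two of the form $D-h$ sum to more than $D$. The coefficient of $X^D$ is therefore $2\sum_{i,h\in T}g_{ih}$.

A link carrying $T$ has $x_1+x_2=B^{D+1}$, so this coefficient is the leading base-$B$ digit of the remainder in (1). Among sets of size $q+1$, a smaller $\varphi$ thus means a smaller cost.

All demands have coordinate sum $M$, so in a PSNE the two links carry $q+1$ and $q$ players. Let $T$ be the larger side. A deviating player $i\in T$ would pay the cost of $T_i$. Hence $\varphi(T)\le\varphi(T_i)$ for all $i\in T$, and the claim applies. □

## D SMALL DEMANDS: A COUNTER APPROACH

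### VARIANT: TWO CLASSES WITH UNIT DEMANDS

*Proof of Theorem 5.* Call the classes red and blue. By Lemma 4, it suffices to construct the registers.

**Construction of register $j$.** Express "$x\in V$ and $x_j=1$" as a CNF formula, with auxiliary variables for the gates of a circuit that tests it. Apply the usual reduction to independent set. Each variable $u$ gives two adjacent vertices $(u,0),(u,1)$. Each clause gives a clique with one vertex per literal, and that vertex is adjacent to the variable vertex that falsifies the literal.

Say the graph has $\nu$ vertices, partitioned into these $K$ cliques. An independent set of size at least $K$ has exactly one vertex in each clique, so it spells some $x\in V$ with $x_j=1$. Conversely, a polynomial-size circuit maps each such $x$ to an independent set $I(x)$ of size $K$ that spells $x$. On other inputs, $I(x)$ is whatever vertex set this circuit outputs. We evaluate $I(t)$ in Mid.

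Put $R=\nu+2$, and choose $h,h+1\in\mathrm{Hard}_j$. Each vertex is a resource with cost
$$1,\quad 3,\quad\text{or}\quad h+1\qquad\text{according as}\quad \min(\#\text{red},\#\text{blue})\ \text{ is }\ 0,\quad 1,\quad\text{or at least }2 .$$
The seat costs 2 if it carries no blue player. Otherwise it costs $L'_j$ if it carries at most $(\nu-K)R+1$ red players, and $h$ if it carries more. The leader is blue and the reporter is red. The other players are as follows.

- Each vertex $v$ has $R$ red *tokens*, which choose between $v$ and the seat.
- Each edge has three blue *edge players*, which choose between its ends.
- Each vertex $v$ is the destination of two wires from Mid: a *red request* driven by $v\in I(t)$, and a *blue request* driven by $v\notin I(t)$.
- For $i<j$, the vertex $(x_i,0)$ is the destination of two blue wires from $\mathrm{Copy}_i$, driven by $y_i$.
- The readout gate $o_{j,i,b}$ has threshold 3 and four blue inputs. Two are wires driven by $y_j$. The other two are *probes*, whose other end is $(x_i,b)$.

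We arrange that every gate has inputs of one class and outputs of the other. This is always possible, since inserting a copy gate into a wire switches its class. Each cost is then a nondecreasing function of the two class counts, with at most three values.

**Proof of (R1).** No vertex carries two players of each class. Otherwise one of its red players would be a token, paying $h+1$ when the seat costs at most $h$.

Let $J$ be the set of vertices with at least two red players. Each vertex of $J$ has at most one blue player. Some end of every edge carries two of its three edge players, so $J$ is independent. If $i<j$ and $y_i=1$, both wires driven by $y_i$ are on $(x_i,0)$ by (W), since $\mathrm{Copy}_i>\mathrm{Hard}_j$. In that case $(x_i,0)\notin J$.

Suppose $y_j=1$. The leader pays at most $L_j<h$, so at least $KR-1$ tokens are on vertices. If $|J|\le K-1$, there would be at most $(K-1)R+\nu=KR-2$. Hence $|J|\ge K$, and $J$ spells a string $x^j$ with the required properties.

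Both wires driven by $y_j$ are on $o_{j,i,b}$, so this gate is on exactly when it carries a probe. If $(x_i,b)\in J$, that vertex holds at most one probe, and the gate is on. Otherwise a probe pays at most 3 on the vertex, so both probes are there and the gate is off.

If $y_j=0$, the gate is off whatever the probes do. Its cost is negative, so both probes are on it.

**Proof of (R2).** Assume the hypothesis of (R2), and suppose $y_j=0$. The seat costs 2, and no probe is on a vertex. Write $I=I(t)$.

Let $v\notin I$. Its red request is absent. A token on $v$ pays at most 2, so its presence would imply that $v$ has no blue player. But then the blue request would pay only 3 on $v$, contradicting (W). Hence $v$ has no red player.

Let $v\in I$. Its blue request is absent. If $v=(x_i,0)$ with $i<j$, then $y_i=t_i=0$, so the wires driven by $y_i$ are absent too. An edge player on $v$ could pay 1 at its other end, which is outside $I$. Its presence would therefore imply that $v$ has no red player. But then the red request would pay only 3 on $v$, contradicting (W). Hence $v$ has no blue player, and all its tokens are on it, at cost $1<2$.

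The seat thus carries at most $(\nu-K)R$ tokens and the reporter. The leader would pay $L'_j<L_j$ there, a contradiction. □

### VARIANT: IDENTICAL LINKS WITH MAXIMUM-NORM COST

Theorem 6 follows from Lemma 4 and the next two lemmas. For $k>8$, append zero coordinates.

Call an edge game *simple* if it is bipartite, has degree at most four, and has costs of the form
$$c_r(T)=\max_{h\in T}A_{r,h}(T),\qquad A_{r,h}(T)=b_{r,h}+\sum_{i\in T\setminus\{h\}}a_{r,h,i},\tag{2}$$
with polynomially bounded integers $b_{r,h}$ and $a_{r,h,i}\ge0$.

**Appendix Lemma 1.** *There are registers satisfying (R1) and (R2) for which the whole edge game is simple.*

*Proof.* Register $j$ contains an acyclic network, whose *nodes* are resources and whose *arcs* are players. An arc is *true* when it is on its tail and *false* when it is on its head.

**Nodes.**

- For each $i\in[q]$, a *variable node* has two out-arcs, for the literals $(i,0)$ and $(i,1)$. It is *faulty* if both are true.
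- Each literal then passes through three *checkpoints* in series. A checkpoint has one in-arc, one out-arc, and at most one *guest* player. It is faulty if its out-arc is true while its in-arc is false or its guest is present.
- The $2q$ arcs leaving the third checkpoints feed a monotone circuit. Its AND and OR nodes have two in-arcs and one out-arc. Its *forks* copy one in-arc to one or two out-arcs. Such a node is faulty if an out-arc is true while the node's function of its in-arcs is false.
- The circuit's output arc ends at the seat. The seat is faulty if this arc and the leader are both on it.

The circuit has the following property. When at most one literal of each variable is 1, it outputs 1 exactly when the literals spell a complete string $x\in V$ with $x_j=1$. To obtain it, push the negations of an ordinary circuit to its inputs, and also require $(i,0)\vee(i,1)$ for every $i$.

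**Guests.** The checkpoints of literal $(i,b)$ have these guests, in order.

1. The first guest is a probe. It is an input of a threshold-2 gate in Mid, whose other input is a wire driven by $t_i\ne b$. The register's *alarm* is the OR of these $2q$ gates.
2. The second guest is a probe. It is an input of the threshold-2 gate $o_{j,i,b}$, whose other input is a wire driven by $y_j$.
3. If $b=0$ and $i<j$, the third guest is a wire from $\mathrm{Copy}_i$ driven by $y_i$. Otherwise there is none.

**Costs.** Every non-variable node is the destination of a *reset wire* from Mid, driven by the alarm. The node is *pressed* when this wire is present. Variable node $i$ is instead the destination of two wires from Mid, driven by $t_i\neq b$ for $b=0,1$. It is pressed if, for some $b$, it carries both wire $b$ and arc $(i,b)$.

Number the nodes $1,\dots,\ell$ in topological order, with the variable nodes first and the seat last. Choose $h_1>\dots>h_\ell$ in $\mathrm{Hard}_j$, and let Low contain $1,\dots,3\ell$. The cost of node $u$ is given by the first line that applies:
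$$\begin{cases}h_u&\text{if $u$ is faulty,}\\ L'_j&\text{if $u$ carries the leader,}\\ 3\ell-u&\text{if $u$ is pressed,}\\ 2u-h_u&\text{if $u$ is an OR node carrying only its out-arc,}\\ u&\text{otherwise.}\end{cases}$$
Adding players preserves being faulty and being pressed, so these costs are nondecreasing. The fourth line serves only to give the form (2).

**Two facts about a PSNE.** First, no node is faulty. The leader would leave a faulty seat. Any other faulty node $u$ has a true out-arc, which would pay at most $h_{u'}<h_u$ at its head $u'$.

Second, consider a probe and its gate. If the condition driving the gate's other input fails, the gate is off and the probe is on the gate. If the condition holds, the gate is on exactly when the checkpoint's out-arc is true. Indeed, a true out-arc keeps the probe off the checkpoint, which is not faulty. With a false out-arc, the probe pays a Low cost at the checkpoint and so is there.

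**Proof of (R1).** If $y_j=0$, the readout gates are off. Suppose $y_j=1$. Since no node is faulty, the output arc is true, and the true arcs leaving the third checkpoints satisfy the circuit. Along a literal's path, a true arc forces all earlier arcs to be true. At most one literal of each variable has a true first arc.

Hence there is an $x^j\in V$ with $x^j_j=1$ whose literals have all four arcs true, while the opposite literals have all four arcs false. The second fact now gives the required readout. If $i<j$ and $y_i=1$, the third guest of $(i,0)$ is present by (W), which forces $x^j_i=1$.

**Proof of (R2).** Assume the hypothesis of (R2), and suppose $y_j=0$.

Suppose the alarm is on. Then some first checkpoint has a true out-arc, and all reset wires are present by (W). Let $u$ be the last node with a true out-arc. It is not a variable node, so this arc pays $3\ell-u$. Its head $u'$ carries no out-arc and no leader, and so cannot become faulty. The arc would pay $3\ell-u'<3\ell-u$ there, a contradiction. Thus the alarm is off and all reset wires are absent.

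Let $b\ne t_i$. As the alarm is off, the arc leaving the first checkpoint of $(i,b)$ is false. If the arc entering that checkpoint were true, variable node $i$ would be pressed, by (W). The arc would then pay at least $2\ell$, compared with at most $\ell$ at the checkpoint. So it is false too.

We now show, in topological order, that every arc whose value under $t$ is 1 is true. Its tail $u$ can carry it without being faulty or pressed:

- At a variable node, the opposite arc is false and the wire for $b=t_i$ is absent.
- At a checkpoint, the in-arc is true by induction and the guest is absent. For the three guests, absence follows from $b=t_i$, from $y_j=0$, and from $y_i=t_i=0$, respectively.
- At a circuit node, the function of the in-arcs is true by induction.

So the arc pays at most $u$ at its tail and at least $u'>u$ at its head $u'$. It is therefore true. In particular the output arc is true, and the leader would pay $L'_j<L_j$ on the seat. This is a contradiction.

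**The game is simple.** Nodes have degree at most four, and gates have degree at most three. Inserting one-output forks into the monotone circuit makes each network bipartite. Put the gate at the other end of each leader, reporter, or probe on the side opposite to its node. No gate has two such players. Place the other gates arbitrarily, and insert a copy gate into any wire whose ends are on the same side.

For (2), first consider a resource other than an OR node. Its cost is the maximum of a base value and the values of those *patterns* that are present. A pattern is a set of one or two players, and the patterns have distinct owners, shown in bold:

| Resource | Patterns |
|---|---|
| Constant gate | none |
| Threshold-1 gate | {**input**}, for each input |
| Threshold-2 gate | {**first input**, second input} |
| Variable node | {**arc 0**, arc 1}, {**wire 0**, arc 0}, {**wire 1**, arc 1} |
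| Checkpoint or AND | {**reset**}, and {**$z$**, out-arc} for each in-arc or guest $z$ |
| Fork | {**reset**}, and {**out-arc**, in-arc} for each out-arc |
| Seat | {**reset**}, {**leader**}, {**in-arc**, leader} |

In each pattern the owner is listed first. If $h$ owns a pattern, let $A_{r,h}$ equal the pattern's value when the rest of the pattern is present, and the base value otherwise. For every other player, let $A_{r,h}$ be the base value. These functions have the form (2).

At an OR node $u$, give the in-arcs the constant $u$ and the reset wire the constant $3\ell-u$. Give the out-arc the function $2u-h_u+(h_u-u)\cdot\#\{\text{in-arcs present}\}$. This reproduces the cost. □

**Appendix Lemma 2.** *Finding a PSNE of a simple edge game reduces to finding a PSNE on identical unrestricted links with maximum-norm cost, $k=8$, and polynomially bounded demands.*

*Proof.* Number the players of the edge game $1,\dots,N$, and label the two sides of the graph $\sigma=\pm1$. By König's theorem, we can compute a proper edge coloring $\chi$ with four colors. The eight coordinates are the pairs $(\gamma,\sigma)$ of a color and a side.

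Choose an integer $U\ge1$ with $|b_{r,h}|+\sum_i a_{r,h,i}\le U$ for all $r,h$. Set
$$H=8U,\qquad M=(N+1)H,\qquad Z=(2N+8)M,\qquad e_\sigma(i)=M+\sigma Hi\in[H,2M].$$

**Jobs.** Each player $i$ becomes a *job* with entry $e_\sigma(i)$ in coordinate $(\chi(i),\sigma)$. For $\gamma\neq\chi(i)$, its entry in $(\gamma,\sigma)$ is $a_{r,h,i}$, where $r$ is the end of $i$ on side $\sigma$ and $h$ is the player of color $\gamma$ at $r$. The entry is 0 if there is no such $h$.

**Anchors.** Each resource $r$ becomes a player called an *anchor*. Its entry in $(\gamma,\sigma)$ is
$$\begin{cases}Z-e_\sigma(h)+b_{r,h}&\text{if $r$ has a player $h$ of color $\gamma$ and lies on side }\sigma,\\ Z-e_\sigma(h)-4U&\text{if $r$ has a player $h$ of color $\gamma$ and lies on side }-\sigma,\\ Z-4U&\text{if $r$ has no player of color }\gamma.\end{cases}$$
For each color $\gamma$ we add $N$ *spare anchors*. They have entry $Z-2M$ in the two coordinates of color $\gamma$, and entry $Z+U+1$ in the other six. The number of links equals the total number of anchors. Consider any PSNE.

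*Each link has one anchor.* All anchor entries lie in $[Z-3M,Z+M]$. If two anchors shared a link, they would pay at least $2Z-6M$. Some other link would have no anchor, and moving there would cost at most $Z+M+2NM<2Z-6M$. We may therefore name each link after its anchor.

*The intended costs are reproduced.* Suppose link $r$ carries a nonempty set $T$ of jobs, all incident to $r$. For $h\in T$, the coordinate with the color of $h$ and the side of $r$ has load exactly $Z+A_{r,h}(T)$. In any other coordinate, the anchor and the job of that color, if present, contribute at most $Z-4U$. The remaining jobs add at most $3U$. Since $|c_r(T)|\le U$, the cost of the link is
$$Z+c_r(T)\le Z+U.\tag{3}$$

*No job is on the link of a resource not incident to it.* Suppose job $i$, of color $\gamma$, is on such a link $r$. If $r$ has a player $h$ of color $\gamma$, then $h\ne i$, so $e_\sigma(i)-e_\sigma(h)\ge H$ for one sign $\sigma$. If it has none, we use $e_\sigma(i)\ge H$. Either way the job pays at least $Z+H-4U=Z+4U$. However, some spare link of color $\gamma$ carries no job, and there it would pay at most $Z+2U+1<Z+4U$.

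*No job is on a spare link.* It would pay at least $Z+U+1$ there. By the previous step and (3), it could pay at most $Z+U$ at either of its own resources.

Thus every job is at one of its two resources. By (3), its cost there and its cost after switching both equal the edge game's costs plus $Z$. The jobs therefore form a PSNE of the edge game. □
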